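# Laws of Label Relationship for Conditionally Independent Labels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-label methods rely on one label helping another, and experiments with hypothesis reuse suggest that the help is often one-sided. In this paper, we determine which patterns of help are possible. We consider $L$ binary labels that are independent given the instance, which includes noiseless labels. Help is measured by the minimax excess logistic loss, with a separate annotation budget for each label and free unlabeled data.

We prove two inequalities that every such problem obeys. Together with monotonicity they are complete: any system of learning curves that satisfies them is reproduced by a union of noiseless label hierarchies. For budgets below $N$, the match is up to a factor $O(L\log N)$ in risk, a factor $O(L\log^2N)$ in budget, and an additive $O(1/N)$.

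For fixed $L$ and equal budgets, we describe exactly the possible convergence exponents, capped at 1. Two labels can never improve each other's exponent, help always comes from a harder label, and the possible help graphs are exactly the directed acyclic graphs. For noiseless labels, the exponent results also hold under zero-one loss. Without conditional independence we again determine all possible exponents, and mutual help becomes possible.

**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Theory

**Keywords:** Multi-label learning, label relationship, hypothesis reuse, learning curves

## 1. INTRODUCTION

When an object carries several labels, the annotations of one label may say something about another. Images tagged with *water* can help in learning *lake*, and documents tagged with *economics* can help in learning *trade*. Much of multi-label learning aims to turn such relationships into better predictions.

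Label relationship is often summarized by a symmetric statistic such as co-occurrence. Huang, Yu and Zhou [9] took an operational view instead, measuring it by how useful one label's hypothesis is in learning another. With their boosting approach MAHR they observed that this usefulness is usually asymmetric, and that it can involve groups of labels. They also argued that related labels which are already well learned make the remaining labels easier.

These findings raise a basic question: *which label relationships can exist?* It is not clear whether asymmetry is an accident of particular data sets, in which direction help can flow, or whether the help one label receives restricts the help it can give. The review [16] notes the lack of a formal characterization of label relationship.

In this paper, we answer the question in terms of minimax learning curves under logistic loss, for labels that are conditionally independent given the instance. The hypothesis class and the way it couples the labels are arbitrary. Our basic idea is that a label which is easy to predict can be simulated, so observing it has little value. If we simulate labels until none is cheap any more, the stopping point specifies a label hierarchy that is about as hard as the original problem. The results are as follows.

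- **Laws and completeness.** With free unlabeled data, every problem satisfies two inequalities (Theorem 1). Conversely, all monotone curves satisfying them are realized by a union of noiseless hierarchies, up to the factors stated in the abstract (Theorem 2). On these hierarchies, hypothesis reuse is exactly minimax optimal.
- **All exponents.** For fixed $L$ and equal budgets, one formula describes the possible convergence exponents (capped at 1), jointly for all target labels and all sets of observed labels (Theorem 3).
- **Asymmetry is forced.** An exponent can improve only through a strictly harder label (Theorem 4). Subject to this ordering, every monotone pattern of helper groups occurs (Theorem 5).
- **Dependent noise.** Without conditional independence, only monotonicity and one inequality per label remain, and labels can help each other (Theorem 6).

Section 2 reviews related work. Section 3 proves the laws and their completeness, Section 4 studies convergence rates, and Section 5 concludes.

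## 2. RELATED WORK

Some studies ask when label dependence matters. Dembczyński et al. [6] distinguished marginal from conditional dependence and related them to the loss being minimized. Raman et al. [11] proved that a class with finitely many outputs is learnable exactly when each output is learnable. Their result concerns whether the risks tend to zero. We describe how the speeds of convergence can depend on the labels observed.

Other studies concern the direction of transfer. Hanneke and Kpotufe [7] derived minimax rates in terms of an asymmetric transfer exponent, and Achille et al. [1] defined an asymmetric distance between tasks. Directed transfer has also been measured in language models [12]. Baxter [4] analyzed multi-task learning through information measures. Extra supervision at training time can speed up learning, as shown for privileged information [14] and chain-of-thought labels [2]. These works specify or measure a relationship and study its benefit. We address the converse problem of finding all the benefits that any relationship can produce, for which we know of no earlier characterization.

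Several of our tools are classical. Lemma 1 is the progressive mixture bound [3, 5, 15]. Running a learner on all completions of missing labels and then validating is the reduction of Hopkins et al. [8]; our simulation weights the completions by their predicted probabilities. Median amplification goes back to [10], and the lower bound in Section 4.4 uses Assouad's method [13]. The main new step is the converse construction in Section 3.3.

## 3. LABEL SIMULATION

Write $[L]=\{1,\dots,L\}$ and $\mathbb N=\{0,1,\dots\}$. A *problem* $\mathcal P$ is a nonempty set of distributions of $(x,y)$, where $y\in\{-1,+1\}^L$. For $P\in\mathcal P$, let $f_t(x)=P(y(t)=+1\mid x)$. Except in Section 4.4, we assume that **the labels are independent given $x$** under every $P$. The functions $f_1,\dots,f_L$ may be related in any way. The problem is *noiseless* if they take values in $\{0,1\}$, as in the analysis of [9].

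Examples $(x_s,y_s)$, $s\ge1$, are drawn i.i.d. from an unknown $P\in\mathcal P$. A learner with *budget* $\mathbf n\in\mathbb N^L$ knows $\mathcal P$, sees all the instances, and sees $y_s(t)$ for $s\le n_t$. It outputs a predictor $q$ with values in $[0,1]$. Learners are measurable and may be randomized. The excess logistic loss on label $t$ and its minimax value are
$$
r_t(q)=\mathbb E_x\,\mathrm{kl}(f_t(x),q(x)),\qquad R_t(\mathbf n)=\inf_{\text{learners}}\ \sup_{P\in\mathcal P}\mathbb E\,r_t(q),
$$
where kl is the binary Kullback–Leibler divergence. Each $R_t$ is non-increasing in every coordinate and is at most $\ln2$. By convexity, deterministic learners suffice.

Let $\mathbf e_t$ be the $t$-th unit vector, and let $\mathbf m^-$ have coordinates $\max\{m_t-1,0\}$. A *path* from $\mathbf n$ to $\mathbf n'$ is a sequence $\mathbf n=\mathbf m^0,\dots,\mathbf m^p=\mathbf n'$ with $\mathbf m^{k+1}=\mathbf m^k+\mathbf e_{t_k}$. Each step adds one annotation. The *cost* of the path is
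$$
C=\sum_{k=0}^{p-1}R_{t_k}\big((\mathbf m^k)^-\big).
$$

### 3.1 The Algorithm

Algorithm 1 generates the missing annotations along a path. It serves as a proof device, and we make no claim about computational efficiency.

**Algorithm 1** Label simulation

1. **Input:** data $B$ with budget $\mathbf n$; a path from $\mathbf n$ to $\mathbf n'$; for each step $k$, a deterministic learner $\mathcal A_k$ for label $t_k$ at budget $(\mathbf m^k)^-$.
2. **For** $k=0,\dots,p-1$:
   - Set $t=t_k$ and $s=m^k_t+1$.
   - Run $\mathcal A_k$ on the current data with example $s$ left out, obtaining $q$.
   - Annotate example $s$ for label $t$, using $+1$ with probability $q(x_s)$ and $-1$ otherwise.
3. **Output:** the list $z$ of the $p$ simulated annotations.

Leaving out one example lowers each budget by at most one, so $\mathcal A_k$ has enough data, and any surplus is ignored. Let $Q(\cdot\mid B)$ be the law of $z$. Let $P(\cdot\mid B)$ be the conditional law of the true annotations at the same positions.

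Each completion $z$ leads to a predictor, and we combine these predictors with the following lemma.

**LEMMA 1.** [3, 5, 15] *Let $\{q_z\}$ be a finite family of predictors and $Q$ a distribution on its indices. From $v$ i.i.d. examples of label $i$ one can form a predictor $\hat q$ such that, for every data distribution and every distribution $\pi$ on the indices,*
$$
\mathbb E\,r_i(\hat q)\le\sum_z\pi(z)\,r_i(q_z)+\frac{\mathrm{KL}(\pi\|Q)}{v+1}.
$$

PROOF. Let $\hat q$ be the average of the posterior mixtures, with prior $Q$, after $0,\dots,v$ examples. On $v+1$ examples, the cumulative logistic loss of these mixtures equals $-\ln\sum_zQ(z)e^{-\Lambda_z}$, where $\Lambda_z$ is the cumulative loss of $q_z$. By Jensen's inequality this is at most $\sum_z\pi(z)\Lambda_z+\mathrm{KL}(\pi\|Q)$. Take expectations, subtract the loss of $f_i$, divide by $v+1$, and use the convexity of $r_i$. □

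**LEMMA 2.** *For a path of cost $C$ and any $C'>C$, the learners in Algorithm 1 can be chosen so that $\mathbb E\,\mathrm{KL}\big(P(\cdot\mid B)\,\|\,Q(\cdot\mid B)\big)\le C'$ for every $P\in\mathcal P$.*

PROOF. Expand the divergence by the chain rule, with all expectations taken under $P$. Consider step $k$, with $t,s,q$ as in the algorithm. By conditional independence, given $B$ and the earlier true annotations, $y_s(t)=+1$ with probability $f_t(x_s)$. The $k$-th term is therefore $\mathbb E\,\mathrm{kl}(f_t(x_s),q(x_s))$.

Under $P$, the input of $\mathcal A_k$ is a genuine sample independent of $x_s$. Hence this term is the expected risk of $\mathcal A_k$. It remains to choose each $\mathcal A_k$ sufficiently close to minimax. □

### 3.2 Bounding Label Relationship

With these lemmas we can bound the value of extra annotations by the cost of predicting them.

**THEOREM 1.** *Suppose the labels are conditionally independent. For every label $i$ and every path from $\mathbf n$ to $\mathbf n'$ with cost $C$,*
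$$
R_i(2\mathbf n)\le R_i(\mathbf n')+\frac{C}{n_i+1}. \tag{1}
$$
*If $C<1/50$, then also, for every integer $\lambda\ge1$,*
$$
R_i(\lambda\mathbf n)\le50R_i(\mathbf n')+2e^{-\lambda/100}. \tag{2}
$$

PROOF. Splitting the example indices by their residues modulo $\lambda$ turns data with budget $\lambda\mathbf n$ into $\lambda$ independent data sets with budget $\mathbf n$. Fix $\delta>R_i(\mathbf n')$ and a deterministic learner with worst-case risk at most $\delta$ at budget $\mathbf n'$. Let $q_{B,z}$ be its output on $B$ completed by $z$.

For Eq. 1, use one half of the data as $B$. The other half contains $n_i$ independent examples of label $i$. Conditionally on $B$, apply Lemma 1 to $\{q_{B,z}\}$ with prior $Q(\cdot\mid B)$ and $\pi=P(\cdot\mid B)$. By Lemma 2, the expected risk is at most $\delta+C'/(n_i+1)$. Now let $\delta\downarrow R_i(\mathbf n')$ and $C'\downarrow C$.

For Eq. 2, take $C'=1/50$. By Pinsker's inequality, the true and simulated laws of $(B,z)$ are within total variation distance $0.1$. Call a run *good* if $r_i(q_{B,z})\le10\delta$. By Markov's inequality, a run with true annotations is good with probability at least $0.9$. A simulated run is therefore good with probability at least $0.8$.

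Make $\lambda$ independent simulated runs, and let $\bar q$ be their pointwise median. Put $\eta=e^{-\lambda/100}$. By Hoeffding's inequality, at least $0.7\lambda$ runs are good, except with probability $\eta^2$.

The function $\mathrm{kl}(f,\cdot)$ is monotone on each side of $f$. So at every $x$, at least $\lambda/2$ runs have divergence from $f_i(x)$ no smaller than that of $\bar q(x)$. When $0.7\lambda$ runs are good, at least $0.2\lambda$ of these runs are good. Summing over the good runs and integrating over $x$ gives
$$
r_i(\bar q)\le\frac{\lambda\cdot10\delta}{0.2\lambda}=50\delta .
$$

Output $(1-\eta)\bar q+\eta/2$. Its risk is at most $r_i(\bar q)+\eta\ln2$ by convexity, and it never exceeds $\ln(2/\eta)$. The expected risk is thus at most $50\delta+\eta\ln2+\eta^2\ln(2/\eta)\le50\delta+2\eta$. Let $\delta\downarrow R_i(\mathbf n')$. □

Eq. 1 shows that annotations of cost $C$ are worth at most $C/(n_i+1)$ to label $i$, beyond doubling the budget. This holds however many annotations there are and however the labels are related. Eq. 2 shows that annotations costing a small fraction of one bit are nearly worthless, even when label $i$ has no annotations of its own.

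### 3.3 Completeness Analysis

We now show that there are no further laws, up to factors of $L$ and logarithms.

A *hierarchy* has known parameters $K\ge1$ and $\mathbf a\in[0,1]^L$, and an unknown vector $\sigma\in\{-1,+1\}^K$. The instance $x=(c,u)$ is uniform on $[K]\times[0,1]$, and
$$
y(t)=+1\iff\sigma_c=+1\ \text{ and }\ u<a_t .
$$
The labels are noiseless and nested. If $a_t\le a_{t'}$, then label $t$ implies label $t'$, just as *lake* implies *water*.

An annotation of label $t$ *resolves* cell $c$ if its instance $(c,u)$ has $u<a_t$, in which case it reveals $\sigma_c$. Let $U(\mathbf n)$ be the probability that a given cell is unresolved at budget $\mathbf n$.

**LEMMA 3.** *The minimax risk of label $j$ in a hierarchy is $a_jU(\mathbf n)\ln2$, and*
$$
1-\frac1K\sum_tn_ta_t\ \le\ U(\mathbf n)\ \le\ \exp\Big(-\frac1K\max_tn_ta_t\Big). \tag{3}
$$

PROOF. The label is known unless $u<a_j$ and the cell is unresolved. Predicting $1/2$ on this event gives the stated risk. If $\sigma$ is uniformly random, the label is a fair coin on this event given the data, so no learner does better.

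The left inequality in Eq. 3 is a union bound. The right one follows from $U(\mathbf n)\le(1-a_t/K)^{n_t}$ for every $t$. □

The optimal learner here is a form of hypothesis reuse. Each label $t$ builds a hypothesis $H_t(c)$, equal to $\sigma_c$ on the cells it has resolved and to $0$ elsewhere. Inside its own region $u<a_j$, label $j$ follows the sign of $\sum_tH_t(c)$ and predicts $1/2$ when the sum is zero.

A *hierarchical problem* is a union of countably many hierarchies, placed on disjoint copies of the instance space. The test instance identifies the hierarchy, so the minimax risk is the supremum of the risks of the components.

The next lemma locates the hierarchies inside an arbitrary system of curves. For an integer $N\ge2$, put $\ell=L\ln(eN)$.

**LEMMA 4.** *Let $R_1,\dots,R_L:\mathbb N^L\to[0,\ln2]$ be non-increasing. For every $\mathbf n\in\{0,\dots,N\}^L$ and $D>0$, there is a path of cost at most $D\ell$ from $\mathbf n$ to some $\boldsymbol\tau\in\{0,\dots,N\}^L$ such that, for every $t$:*

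*(a) if $\tau_t<N$, then $R_t(\boldsymbol\tau^-)>D/(\tau_t+1)$;*

*(b) if $\tau_t>n_t$, then $R_t(\boldsymbol\tau)\le D/\tau_t$.*

PROOF. Start at $\mathbf m=\mathbf n$. While some $t$ has $m_t<N$ and $R_t(\mathbf m^-)\le D/(m_t+1)$, increase $m_t$ by one. Let $\boldsymbol\tau$ be the final point.

The steps in one coordinate cost at most $D\sum_{s=1}^N1/s\le D\ln(eN)$. Part (a) is the stopping condition. Part (b) follows from the condition at the last step in coordinate $t$, together with monotonicity. □

**THEOREM 2.** *Let $R_1,\dots,R_L:\mathbb N^L\to[0,\ln2]$ be any non-increasing functions satisfying both conclusions of Theorem 1. Let $N\ge2$, $\ell=L\ln(eN)$ and $\lambda=\lceil204\,\ell\ln N\rceil$. There is a hierarchical problem with finitely many components whose minimax risks $R^H_j$ satisfy*
$$
R^H_j(\lambda\mathbf n)\le\max\{R_j(\mathbf n),\,1/N\}, \tag{4}
$$
$$
R_j(\lambda\mathbf n)\le\max\{600\,\ell\,R^H_j(\mathbf n),\,4/N\} \tag{5}
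$$
*for all labels $j$ and all $\mathbf n\in\{0,\dots,N-1\}^L$.*

PROOF. We build one hierarchy for each pair $(i,\mathbf n)$ in this range with $\delta:=R_i(\lambda\mathbf n)>4/N$. We show that it is hard enough to give Eq. 5 at that pair, and easy enough to satisfy Eq. 4 at every pair. The union of these hierarchies then proves the theorem. If there is no such pair, a single hierarchy with $\mathbf a=\mathbf 0$ suffices.

*Construction.* Apply Lemma 4 from $\mathbf n$ with
$$
D=\frac1\ell\max\Big\{\frac{(n_i+1)\delta}{2},\ \frac1{100}\Big\}.
$$
If the first term attains the maximum, Eq. 1 gives $\delta\le R_i(2\mathbf n)\le R_i(\boldsymbol\tau)+\delta/2$. Otherwise the path costs at most $1/100$. Since $\lambda\ge100\ln N$, Eq. 2 then gives $\delta\le50R_i(\boldsymbol\tau)+2/N\le50R_i(\boldsymbol\tau)+\delta/2$. In both cases,
$$
R_i(\boldsymbol\tau)\ge\delta/100. \tag{6}
$$
Define the hierarchy by
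$$
K=\lceil2LD\rceil,\qquad a_t=\min\Big\{\frac{D}{\tau_t+1},\ R_t(\boldsymbol\tau^-)\Big\}.
$$

*It is hard at $(i,\mathbf n)$.* If $\tau_i=n_i$, then $D/(\tau_i+1)\ge\delta/(2\ell)$. If $\tau_i>n_i$, then Lemma 4(b) and Eq. 6 give $D/(\tau_i+1)\ge D/(2\tau_i)\ge\delta/200$. Also $R_i(\boldsymbol\tau^-)\ge\delta/100$. Hence $a_i\ge\delta/(200\ell)$.

Since $n_ta_t\le D$ for every $t$, Eq. 3 gives $U(\mathbf n)\ge1/2$. By Lemma 3, the risk of label $i$ at $\mathbf n$ is at least $\delta\ln2/(400\ell)\ge\delta/(600\ell)$.

*It is easy enough everywhere.* Take any label $j$ and any $\mathbf m\in\{0,\dots,N-1\}^L$. If $\mathbf m\le\boldsymbol\tau^-$ coordinatewise, the risk of label $j$ at any budget is at most $a_j\le R_j(\boldsymbol\tau^-)\le R_j(\mathbf m)$.

Otherwise some $t$ has $m_t\ge\max\{\tau_t,1\}$. Then $\tau_t<N$, so Lemma 4(a) gives $a_t=D/(\tau_t+1)\ge D/(2m_t)$. Because $D\ge1/(100\ell)$, we have $K\le2LD+1\le102\,\ell D$. By Eq. 3,
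$$
U(\lambda\mathbf m)\le\exp\Big(-\frac{\lambda}{204\,\ell}\Big)\le\frac1N ,
$$
so the risk of label $j$ at $\lambda\mathbf m$ is at most $1/N$. □

Theorems 1 and 2 together give a normal form. Whatever couples a set of conditionally independent labels, its effect on all the learning curves is reproduced, within the stated factors, by implications between labels.

### 3.4 Discussion on the Sampling Model

*No unlabeled data.* Suppose the learner sees only the first $\max_tn_t$ instances. Lemma 3 is unchanged. The proof of Eq. 1 still applies to every path that does not increase $\max_tn_t$, because such a path needs no new instance. Section 4 uses only these paths and does not use Eq. 2. All its results therefore hold in this ordinary supervised model as well.

*Separate samples.* Suppose each label has its own independent sequence of instances, as in multi-task learning. In Algorithm 1 we then leave out example $s$ from the sequence of label $t$ only. Lemmas 2 and 3 and the splitting argument remain valid. Hence Theorems 1 to 5 hold in this model, where conditional independence is no restriction.

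## 4. RATES OF CONVERGENCE

We define convergence exponents in Section 4.1 and characterize them in Section 4.2. Section 4.3 derives the possible label relationships, and Section 4.4 treats dependent noise.

### 4.1 Settings

Fix $L$. For $T\subseteq[L]$, let $\mathbf 1_T$ be its indicator vector, so that $n\mathbf 1_T$ means $n$ examples annotated with the labels in $T$. For $j\in T$, define
$$
\alpha(j\mid T)=\sup\{\gamma\in[0,1]:R_j(n\mathbf 1_T)=O(n^{-\gamma})\},
$$
and write $\alpha(j)=\alpha(j\mid\{j\})$. These numbers form the *exponent table* of the problem. A smaller exponent means a harder label. We do not assume that the curves are power laws.

In a noiseless problem, let $E_j$ be the minimax zero-one risk. Thresholding a predictor at $1/2$ gives $E_j\le R_j/\ln2$. Conversely, a classifier with expected error at most $\epsilon\le1/2$, used with confidence $1-\epsilon$, has logistic loss at most the binary entropy of $\epsilon$. The two losses therefore have the same exponent table.

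### 4.2 Characterization Results

For $\mathbf w\in[0,\infty]^L$, write $w_T=\min_{t\in T}w_t$.

**THEOREM 3.** *A table $\alpha$ is the exponent table of a problem with conditionally independent labels if and only if there is a finite set $W\subset[0,\infty]^L$ such that, for all $j\in T\subseteq[L]$,*
$$
\alpha(j\mid T)=\min\Big(\{1\}\cup\Big\{\frac{w_j}{1+w_T}:\ \mathbf w\in W,\ w_j<\infty\Big\}\Big). \tag{7}
$$
*Every such table is realized by a noiseless hierarchical problem.*

PROOF. *Sufficiency.* We may add the all-$\infty$ vector to $W$, so that $W$ is nonempty. For each $\mathbf w\in W$ and $K\ge1$, take the hierarchy with $a_t=K^{-w_t}$, where $a_t=0$ if $w_t=\infty$.

Fix $\mathbf w$ and $j\in T$ with $w_j<\infty$. Put $\rho=K^{-1-w_T}$ and $\gamma=w_j/(1+w_T)$. By Lemma 3, the risk at $n\mathbf 1_T$ lies between $\rho^\gamma(1-Ln\rho)\ln2$ and $\rho^\gamma e^{-n\rho}$. The upper bound is $O(n^{-\gamma})$ uniformly in $K$. The lower bound is $\Omega(n^{-\gamma})$ at $K=\lceil(2Ln)^{1/(1+w_T)}\rceil$. Taking the union over $K$ and $W$ gives Eq. 7.

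*Necessity.* Fix $i\in S$ with $\beta:=\alpha(i\mid S)<1$. It suffices to find a vector $\mathbf w$ whose ratio in Eq. 7 equals $\beta$ at $(i,S)$ and is at least $\alpha(j\mid T)$ at every $(j,T)$ with $w_j<\infty$. The set $W$ then consists of one vector for each such pair $(i,S)$.

By the definition of $\beta$ and monotonicity, there is a sequence $n\to\infty$ along which $\delta:=R_i(2n\mathbf 1_S)=n^{-\beta+o(1)}$. Apply Lemma 4 from $n\mathbf 1_S$, with $N=n$ and
$$
D=\frac{(n+1)\delta}{2\ell}=n^{1-\beta+o(1)}\to\infty .
$$
Then $\tau_t=n$ for all $t\in S$, and Eq. 1 gives $R_i(\boldsymbol\tau)\ge\delta/2\ge D/(n+1)$. Let $J=\{i\}\cup\{t:\tau_t<n\}$. Together with Lemma 4(a), this shows
$$
a_t:=\frac{D}{\tau_t+1}\le R_t(\boldsymbol\tau^-)\le1\qquad(t\in J). \tag{8}
$$

Pass to a subsequence on which $J$ is constant and $w_t=\lim\ln(1/a_t)/\ln D$ exists for each $t\in J$. Since $a_i\le a_t\le1$, these limits lie in $[0,w_i]$, where $w_i=\beta/(1-\beta)$. Set $w_t=\infty$ outside $J$. As $S\cap J=\{i\}$, the ratio at $(i,S)$ is $w_i/(1+w_i)=\beta$.

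Now let $j\in T\cap J$ and $m=\min_{t\in T}\tau_t-1$. Labels outside $J$ have the largest possible value $\tau_t=n$, so the minimum is attained in $J$. For $t\in J$ we have $\tau_t+1=D^{1+w_t+o(1)}$, and hence $m=D^{1+w_T+o(1)}$. Since $m\mathbf 1_T\le\boldsymbol\tau^-$, Eq. 8 gives
$$
D^{-w_j+o(1)}=a_j\le R_j(m\mathbf 1_T)\le m^{-\alpha(j\mid T)+o(1)}.
$$
Therefore $w_j/(1+w_T)\ge\alpha(j\mid T)$. □

### 4.3 Label Relationship Characterized

Theorem 3 determines the direction in which help can flow.

**THEOREM 4.** *Suppose the labels are conditionally independent, $i\in S\subset T$, and $\alpha(i\mid T)>\alpha(i\mid S)$. Then some $j\in T\setminus S$ satisfies*
$$
\alpha(j\mid T)<\alpha(i\mid S)\qquad\text{and}\qquad\alpha(i\mid S)\ge\frac{\alpha(i\mid T)}{1+\alpha(i\mid T)-\alpha(j\mid T)} .
$$

PROOF. Since $\alpha(i\mid S)<1$, some $\mathbf w\in W$ attains it in Eq. 7. The ratio of $\mathbf w$ at $(i,T)$ is strictly larger, so $w_T<w_S$. Thus $w_T=w_j$ for some $j\in T\setminus S$, and
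$$
\alpha(j\mid T)\le\frac{w_j}{1+w_j}<\frac{w_S}{1+w_S}\le\frac{w_i}{1+w_S}=\alpha(i\mid S).
$$
The first inequality also gives $1+w_j\ge1/(1-\alpha(j\mid T))$. Hence
$$
w_i\ge\alpha(i\mid T)(1+w_j)\ge\frac{\alpha(i\mid T)}{1-\alpha(j\mid T)} .
$$
The second claim follows from $\alpha(i\mid S)\ge w_i/(1+w_i)$. □

So one of the helpers, even with all of $T$ observed, must be harder than the target was before it received the help.

Two consequences follow. First, a label minimizing $\alpha(j)$ gains nothing from the others, so $\min_j\alpha(j\mid[L])=\min_j\alpha(j)$. For a fixed number of noiseless labels, optimal separate learners therefore attain the optimal exponent of the Hamming loss. Second, labels that are no harder than the target cannot by themselves improve its exponent. This does not conflict with the bound in [9], which concerns a particular boosting procedure. It shows that a benefit from such labels is not a gain in the minimax exponent.

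We can now list all qualitative relationships. Say that a group $G\subseteq[L]\setminus\{i\}$ *helps* $i$ if $\alpha(i\mid G\cup\{i\})>\alpha(i)$, and let $\Gamma_i$ be the family of these groups. The *help graph* has an edge $j\to i$ when $\{j\}\in\Gamma_i$.

**THEOREM 5.** *Families $\Gamma_1,\dots,\Gamma_L$ arise from a problem with conditionally independent labels if and only if:*

*(a) each $\Gamma_i$ is closed under taking supersets and does not contain $\emptyset$;*

*(b) the labels can be ordered so that membership of $G$ in $\Gamma_i$ depends only on the labels of $G$ that precede $i$.*

*In particular, the possible help graphs are exactly the directed acyclic graphs, and two labels never help each other.*

PROOF. Condition (a) is immediate. For (b), order the labels by increasing $\alpha(j)$. Let $G$ help $i$, and put $G'=\{j\in G:\alpha(j)<\alpha(i)\}$. Suppose $G'$ does not help $i$. Theorem 4, with $S=G'\cup\{i\}$ and $T=G\cup\{i\}$, then gives $j\in G\setminus G'$ with $\alpha(j)\le\alpha(j\mid T)<\alpha(i)$. This contradicts the definition of $G'$. Hence $G$ helps $i$ exactly when $G'$ does.

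Conversely, let the order be $1,\dots,L$. For each $i$ and each $F\subseteq[i-1]$ with $F\notin\Gamma_i$, put into $W$ the vector with $w_i=2i$, with $w_j=2i-1$ for $j\in[i-1]\setminus F$, and with $\infty$ elsewhere.

Consider a pair $(i,T)$. A vector built for $i$ has ratio $2i/(2i+1)$ if $T\cap[i-1]\subseteq F$, and ratio $1$ otherwise. A vector built for $k>i$ either has $w_i=\infty$ or has ratio $(2k-1)/(2k)>2i/(2i+1)$. A vector built for $k<i$ has $w_i=\infty$. By (a) and (b), $\alpha(i\mid T)$ therefore equals $2i/(2i+1)$ when $T\setminus\{i\}\notin\Gamma_i$, and is larger otherwise.

Finally, (b) makes the help graph acyclic. Any acyclic graph is obtained by letting $\Gamma_i$ consist of the groups that contain a parent of $i$. □

For two labels, the whole feasible region has a simple form.

**COROLLARY 1.** *Let $L=2$ and $0\le B\le A\le1$. A table with $\alpha(1\mid\{1,2\})=A$ and $\alpha(2\mid\{1,2\})=B$ is realizable with conditionally independent labels if and only if*
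$$
\alpha(2)=B\qquad\text{and}\qquad\frac{A}{1+A-B}\le\alpha(1)\le A .
$$

PROOF. Necessity follows from monotonicity and Theorem 4. For sufficiency, let $g(\gamma)=\gamma/(1-\gamma)$, with $g(1)=\infty$. Take the vectors $(g(A),\infty)$ and $(\infty,g(B))$. If $\alpha(1)<A$, add $(g(\alpha(1)),g(B))$. The assumed lower bound gives $\alpha(1)\ge B$ and $g(\alpha(1))/(1+g(B))\ge A$, so Eq. 7 yields the required table. □

For example, a label with exponent $1/2$ can raise another label's exponent from $2/3$ to $1$. It cannot do so from any exponent below $2/3$, and its own exponent stays at $1/2$.

### 4.4 Influence of Dependent Noise

We now allow arbitrary dependence among the labels given $x$. The target for label $i$ is still its own conditional probability $f_i$, under logistic loss.

**THEOREM 6.** *Without conditional independence, a table $\alpha$ with entries in $[0,1]$ is an exponent table if and only if $\alpha(i\mid T)$ is non-decreasing in $T$ and*
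$$
\alpha(i)\ge\frac{\alpha(i\mid[L])}{1+\alpha(i\mid[L])}\qquad\text{for every }i. \tag{9}
$$

PROOF. *Necessity.* Monotonicity is clear. Repeat the proof of Eq. 1 from budget $n\mathbf e_i$, simulating the other labels on the first $m\le n$ examples by fair coins. The divergence is at most $(L-1)m\ln2$ for any joint law, so
$$
R_i(2n\mathbf e_i)\le R_i(m\mathbf 1_{[L]})+\frac{Lm}{n+1}.
$$
For $0<\gamma<\alpha(i\mid[L])$, the choice $m=\lfloor n^{1/(1+\gamma)}\rfloor$ gives $\alpha(i)\ge\gamma/(1+\gamma)$. This proves Eq. 9.

*Sufficiency.* For each $i\in S$ with $\beta:=\alpha(i\mid S)<1$, put $w=\beta/(1-\beta)$. For each $K\ge1$, build a component as follows. The instance $c$ is uniform on $[K]$, the vector $\sigma\in\{-1,+1\}^K$ is unknown, and $\epsilon=K^{-w/2}/4$. Each example has an independent sign $\xi$, equal to $+1$ with probability $1/2+\epsilon$. Set
$$
y(i)=\sigma_c\,\xi,\qquad y(t)=\xi\ \ (t\notin S),\qquad y(t)=+1\ \ (t\in S\setminus\{i\}).
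$$
Every label other than $i$ has a known conditional probability, and hence zero risk. We bound the risk of label $i$ at $n\mathbf 1_T$, maximized over $K$.

If $T\not\subseteq S$, each example reveals the sign of its cell. Predicting $1/2$ on unseen cells gives risk at most $4\epsilon^2e^{-n/K}=O(n^{-w})$. By monotonicity and Eq. 9, $w\ge\alpha(i\mid[L])\ge\alpha(i\mid T)$.

If $T\subseteq S$, only label $i$ is informative. We may predict $1/2$ everywhere, or use Lemma 1 with a uniform prior on $\sigma$. The risk is thus at most $\min\{4\epsilon^2,K/(n+1)\}=O(n^{-\beta})$.

For a matching lower bound, take $K=\lceil(3n)^{1/(1+w)}\rceil$ and a uniformly random $\sigma$. Two sign vectors that differ in one cell give sample laws with divergence at most $22n\epsilon^2/K<1/2$, and hence total variation distance at most $1/2$. Guessing $\sigma_c$ by thresholding the predictor at $1/2$ therefore fails with probability at least $1/4$. A failure costs at least $2\epsilon^2$ by Pinsker's inequality. So the risk is at least $\epsilon^2/2=\Omega(n^{-\beta})$.

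In both cases the exponent is at least $\alpha(i\mid T)$, and equality holds at $T=S$. The union of all the components, on disjoint instance spaces, therefore has exponent table $\alpha$. □

In particular, two labels with dependent noise can raise each other's exponent from $1/2$ to $1$. By Theorem 5, such mutual help is possible only under conditional dependence. This gives an operational meaning to the distinction drawn in [6].

## 5. CONCLUSION

In this paper, we characterize the minimax learning curves that conditionally independent binary labels can have under logistic loss. Monotonicity and two simulation inequalities describe them up to factors of $L$ and logarithms, and unions of label hierarchies realize all of them to this accuracy. For a fixed number of labels with equal budgets, the description of the exponents up to 1 is exact. At this level the asymmetry observed in [9] is unavoidable, and help flows only from harder labels to easier ones.

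The results leave finer effects open. Constant-factor mutual gains do exist: two labels that reveal independent random parities of a common secret roughly halve each other's sample size. We do not claim that the factors in Theorem 2 are optimal, and a sharper description is needed when $L$ grows with the sample size. Zero-one regret under label noise and the computational benefits of reuse are also outside our analysis.
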